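\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{tw}{Theorem}[section]
\newtheorem{lem}[tw]{Lemma}
\newtheorem{cor}[tw]{Corollary}
\newtheorem{ass}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{On Geometric Ergodicity of Skewed SV-CHARME models without a lower bound on volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether regime switching can replace the usual lower bound on volatility in ergodicity theorems for nonparametric autoregressions. We give a condition on the trend functions under which the skewed SV-CHARME model is geometrically ergodic for all positive Borel volatility and skewness functions satisfying the standard growth condition. For every $\alpha<1$, two $\alpha$-H\"older trends achieve this for all regular innovation laws at once. No Lipschitz trends do so, although for each fixed law some Lipschitz pair does. For a single nonsingular trend, or any number of piecewise affine trends, arbitrarily small positive coefficients can always make the chain transient.
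\end{abstract}

\begin{keyword}
Markov switching\sep geometric ergodicity\sep degenerate volatility\sep maximal inequality\sep monotone expanders
\end{keyword}

\end{frontmatter}

\section{Introduction}

Proofs of geometric ergodicity for nonlinear time series usually have two parts. A drift condition returns the process to a compact set, and a minorization shows that this set is small. The second part is normally obtained from continuity of the coefficients or from a lower bound on volatility over compact sets. This approach was developed for nonlinear autoregressions by Bhattacharya and Lee (1995) \cite{BL}, Cline and Pu (1998) \cite{CP} and Lu (1998) \cite{Lu}. Stockis et al. (2010) \cite{SFT} carried it over to CHARME models, in which a hidden Markov chain selects the trend and the volatility.

Rydlewski and Snarska (2012) \cite{RS} added a skewness term to the CHARME model. Their theorem asserts geometric ergodicity for Borel, locally bounded coefficients, with neither continuity nor a local lower bound on volatility. In this generality compact sets need not be small, and the assertion can fail. Take zero trend, and let volatility and skewness both equal $\frac14\min(|x|,1)$ for $x\neq0$ and $\frac14$ at the origin. The process then tends to zero, and there is no stationary law. This example uses a common fixed point of the trends, which switching might be expected to remove. It is therefore natural to ask \emph{for which trends the theorem is true as stated}, that is, when switching supplies the missing non-degeneracy.

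Switching is known to help in other degenerate problems. Cheng (2026) \cite{Ch}, for instance, obtains minorization for degenerate diffusions from a rank condition across regimes. Discontinuous trends with additive noise are covered by Attali (2026) \cite{At}. In our problem the noise may be arbitrarily weak in all regimes at once, on a set which can be dense. Blank and Keller (1997) \cite{BK} showed that small random perturbations can localize chaotic maps, and Gurel-Gurevich et al. (2014) \cite{GPZ} showed that control of the variance can localize a random walk. We know of no earlier criterion which excludes such effects for all positive Borel volatilities.

The aim of this paper is to prove such a criterion (Theorem \ref{crit}), to construct trends which satisfy it (Theorem \ref{ex}), and to show that the most familiar trends admit no result of this kind (Theorem \ref{frag}). The mechanism is a competition. A state-dependent volatility can steer the process into ever smaller sets, but only at a rate limited by the Hardy--Littlewood maximal inequality. Switching wins if few points are sent into the same small set by all regimes. Our contraction estimate is in the spirit of the tail-norm conditions for Markov operators of Wu (2000) \cite{Wu}. The examples use the hypercontraction method of Ahlswede and G\'acs (1976) \cite{AG} and the spectral gap theorem behind the monotone expanders of Bourgain and Yehudayoff (2013) \cite{BY}, in the form given by Boutonnet et al. (2017) \cite{BIS}.

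\section{The Skewed SV-CHARME model with degenerate volatility}

Consider the first order model
\begin{equation}\label{model}
X_t=m_{Q_t}(X_{t-1})+\sigma_{Q_t}(X_{t-1})\epsilon_t+A_{Q_t}(X_{t-1})\iota_t^2 .
\end{equation}
We write $|E|$ for Lebesgue measure. All sets and functions are Borel.

\subsection{Model definition}

\begin{ass}\label{a1}
$\{Q_t\}$ is an irreducible aperiodic Markov chain on $\{1,\dots,K\}$ with transition matrix $(a_{ik})$. The sequences $\{\epsilon_t\}$ and $\{\iota_t\}$ are iid, and the three sequences are independent.
\end{ass}

\begin{ass}\label{a2}
$\epsilon_t$ and $\iota_t$ have mean zero, variance one, and bounded, continuous, everywhere positive densities $f$ and $g$. Moreover, $\kappa=E\iota_t^4<\infty$.
\end{ass}

\begin{ass}\label{a3}
The functions $m_k,\sigma_k,A_k$ are bounded on compact sets, $\sigma_k$ and $A_k$ are everywhere positive, and
\[
\max_i\limsup_{|x|\to\infty}\frac1{x^2}\sum_k a_{ik}\left(m_k^2+\sigma_k^2+\kappa A_k^2+2m_kA_k\right)(x)<1 .
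\]
\end{ass}

These are the conditions of \cite{RS}, with independence and $\sigma_k>0$ made explicit and with boundedness of $f,g$ added. Assumptions \ref{a1} and \ref{a2} are in force throughout. The process $Z_t=(Q_t,X_t)$ is a Markov chain, whose kernel we denote by $P$. Given the new regime, its transition density is positive. Hence it is irreducible with respect to the product of counting and Lebesgue measure.

A \emph{skeleton} consists of the matrix $(a_{ik})$ and locally bounded trends $m_k$ with
\[
\max_i\limsup_{|x|\to\infty}x^{-2}\sum_ka_{ik}m_k^2(x)<1 .
\]
For a skeleton, all bounded positive $\sigma_k,A_k$ satisfy Assumption \ref{a3}. Given $(f,g)$, we call the skeleton
\begin{itemize}
\item \emph{robust} if $\{Z_t\}$ is geometrically ergodic, from every initial state, for all $\sigma_k,A_k$ satisfying Assumption \ref{a3};
\item \emph{fragile} if for every $\eta>0$ there are $\sigma_k,A_k:\R\to(0,\eta]$ for which $\{Z_t\}$ is transient, and so has no stationary law.
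\end{itemize}

\subsection{A criterion for geometric ergodicity}

\begin{tw}\label{crit}
Given $f$, $g$, $(a_{ik})$ and an integer $C\ge1$, there is $\rho_0>0$ with the following property. Suppose that a skeleton satisfies, for some $\delta>0$, every interval $I$ of length one and all $i,k$,
\begin{gather}
\operatorname{diam}m_k(I)\le C,\qquad |I\cap m_k^{-1}E|\le C|E|\quad\text{for all }E,\label{h1}\\
\Big|I\cap\bigcap_{l:\,a_{il}>0}m_l^{-1}E\Big|\le\rho_0|E|\quad\text{whenever }|E|\le\delta.\label{h2}
\end{gather}
Then it is robust. Moreover, the stationary law satisfies $\pi(X\in E)\le c|E|^{1/p}$, where $c$ and $p$ do not depend on $\sigma_k,A_k$.
\end{tw}

Proof. For $p\ge8$, to be chosen below, and $h\ge0$ on $\R$, put
\begin{gather*}
\|h\|=\sup_{|I|=1}\Big(\int_Ih^p\Big)^{1/p},\\
Th(x)=\max_i\sum_ka_{ik}\,Eh\big(m_k(x)+\sigma_k(x)\epsilon+A_k(x)\iota^2\big).
\end{gather*}
Regarding $h$ as a function of $(i,x)$, we have $Ph\le Th$.

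1. \emph{A maximal estimate.} Fix $\sigma,A>0$ and put $s=\max(\sigma,A)$. The variable $(\sigma\epsilon+A\iota^2)/s$ has second moment at most $1+\kappa$. Its density $\varphi$ is a mixture of translates either of $f$ or of the density of $\iota^2$. The latter density is at most $\|g\|_\infty w^{-1/2}$ at $w>0$. Hence $\|\varphi\|_{3/2}$ is bounded in terms of $f,g$ alone.

Let $J_0=[-1,1]$ and $J_n=\{2^{n-1}<|w|\le2^n\}$. The inequalities of H\"older and Chebyshev give
\[
\|\varphi1_{J_n}\|_{4/3}\le\|\varphi1_{J_n}\|_1^{1/4}\|\varphi\|_{3/2}^{3/4}\le c\,2^{-n/2}.
\]
Applying H\"older's inequality on each $J_n$ and summing the resulting multiples of $2^{-n/4}$, we obtain
\begin{equation}\label{max}
Eh(y+\sigma\epsilon+A\iota^2)\le c_0\sup_{R\ge s}\Big(\frac1{2R}\int_{y-R}^{y+R}h^4\Big)^{1/4},
\end{equation}
where $c_0$ depends only on $f,g$. In particular,
\begin{equation}\label{pt}
Th(x)\le c(x)\|h\|,\qquad\text{with }c(x)<\infty\text{ for every }x.
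\end{equation}

Let $M$ be the centred Hardy--Littlewood maximal operator. By Jensen's inequality and (\ref{max}) applied to $h^{p/8}$,
\[
Eh(y+\sigma\epsilon+A\iota^2)\le u(y):=c_0^{8/p}\big(M(h^{p/2})(y)\big)^{2/p}
\]
for all $\sigma,A>0$. On a unit interval $I$, the averages of $h^{p/2}$ with radius greater than one are at most $2\|h\|^{p/2}$. The remaining averages involve only the concentric interval of length three. Since $M$ is bounded on $L^2(\R)$, it follows that
\[
\|u\|^p\le c_1\|h\|^p,
\]
where $c_1$ depends on $f,g$ but not on $p$.

2. \emph{Contraction of the peaks.} Let $a$ be the least positive $a_{ik}$. Choose first $p$, then $\rho_0$, then $L$, so that
\begin{gather*}
(1-a)(K^2C^2c_1)^{1/p}\le1-\frac a2,\\
(K^2Cc_1\rho_0)^{1/p}\le\frac14,\qquad KCc_1L^{-p}\le\delta .
\end{gather*}
We claim that, with $\theta=1-a/4$,
\begin{equation}\label{con}
\big\|(Th-L\|h\|)^+\big\|\le\theta\|h\|\qquad\text{whenever }\|h\|<\infty .
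\end{equation}
We may assume that $\|h\|=1$. Put $v=u1_{\{u>L\}}$, so that $u\le v+L$. Then
\begin{equation}\label{split}
(Th-L)^+\le(1-a)\max_kv\circ m_k+a\max_i\min_{k:\,a_{ik}>0}v\circ m_k .
\end{equation}
Fix a unit interval $I$. The sets $m_k(I)$ are covered by a union $J$ of $KC$ unit intervals, so $\int_Ju^p\le KCc_1$. By (\ref{h1}),
\[
\int_I\max_k(v\circ m_k)^p\le KC\int_Jv^p\le K^2C^2c_1 .
\]
For $\lambda\geq0$ the set $E_\lambda=J\cap\{v^p>\lambda\}$ lies in $J\cap\{u>L\}$, and so has measure at most $\delta$. Thus (\ref{h2}) gives
\[
\int_I\max_i\min_{k:\,a_{ik}>0}(v\circ m_k)^p\le K\rho_0\int_0^\infty|E_\lambda|\,d\lambda\le K^2Cc_1\rho_0 .
\]
The triangle inequality in (\ref{split}) proves (\ref{con}).

3. \emph{A drift function which detects small volatility.} Since $\sigma_k>0$, there are $\delta_n\downarrow0$ such that the sets
\[
F_n=\{x:\ |x|\le n,\ \min_k\sigma_k(x)<\delta_n\}
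\]
satisfy $|F_n|\le2^{-np}$. The function $h_0=\sum_{n\ge1}n1_{F_n}$ is everywhere finite, and $\|h_0\|\le2$. Define
\begin{equation}\label{iter}
h_{n+1}=(Th_n-L\|h_n\|)^+ .
\end{equation}
By (\ref{con}) and (\ref{pt}), $\|h_n\|\le2\theta^n$ and $h_{n+1}(x)\le2c(x)\theta^n$. Fix $\lambda\in(\theta,1)$. Then $W=\sum_{n\ge0}\lambda^{-n}h_n$ is everywhere finite, and
\[
PW\le\sum_{n\ge0}\lambda^{-n}(h_{n+1}+2L\theta^n)\le\lambda W+\frac{2L}{1-\theta/\lambda}.
\]
The sum in Assumption \ref{a3} equals $E(X_t^2\mid Z_{t-1}=(i,x))$. Consequently $V=1+x^2+W$ satisfies $PV\le\lambda'V+b$ for some $\lambda'<1$ and $b<\infty$.

4. \emph{Small sets.} Take $R\geq1$ so large that $D=\{y\in[-1,1]:V(y)\le R\}$ has positive measure, and take an integer $n>R$. If $V(x)\le R$, then $|x|\le n$ and $x\notin F_n$, so $\min_k\sigma_k(x)\ge\delta_n$. Thus on $\{V\le R\}$ all coefficients are bounded, and the volatilities are bounded away from zero.

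Restricting to $\iota^2\le1$ and using the continuity and positivity of $f$, we find $c>0$ such that
\[
P\big((i,x),\{k\}\times dy\big)\ge c\,a_{ik}1_D(y)\,dy\qquad\text{if }V(x)\le R .
\]
This bound can be iterated, and all sufficiently high powers of $(a_{ik})$ are positive. Hence $\{V\le R\}$ is small and the chain is aperiodic. As $R$ can be arbitrarily large and $V$ is everywhere finite, Theorem 15.0.1 of Meyn and Tweedie \cite{MT} yields geometric ergodicity from every initial state.

5. \emph{The stationary law.} Run (\ref{iter}) from $h_0=1_E$, where $|E|<\infty$. Then $0\le h_n\le1$, and $h_n\to0$ pointwise by (\ref{pt}). Invariance gives $\pi(h_n)\le\pi(h_{n+1})+L\theta^n|E|^{1/p}$. Summing, we get $\pi(X\in E)\le L(1-\theta)^{-1}|E|^{1/p}$. \hfill$\square$

\subsection{Two regimes suffice}

\begin{tw}\label{ex}
Let $K=2$ and let all $a_{ik}$ be positive.
\begin{enumerate}
\item[(a)] For every $\alpha\in(0,1)$ there are bounded $\alpha$-H\"older trends $m_1,m_2$ which are robust for every $(f,g)$ and every such matrix.
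\item[(b)] For every $(f,g)$ and every such matrix there are bounded, Lipschitz, piecewise real-analytic trends $m_1,m_2$ which are robust.
\end{enumerate}
\end{tw}

Proof. 1. \emph{Reduction to a curve.} Let $\Gamma=(\Gamma_1,\Gamma_2):[0,1]\to[0,1]^2$ be a curve, and let $\mu$ be the image of Lebesgue measure under $\Gamma$. Put
\[
\Delta(x)=\operatorname{dist}(x,2\mathbb Z),\qquad m_k=\Gamma_k\circ\Delta .
\]
On a unit interval, $\Delta$ is at most two-to-one with slopes $\pm1$. So Theorem \ref{crit} applies with $C=4$ provided that both marginals of $\mu$ have density at most $2$ and
\begin{equation}\label{goal}
\mu(E\times E)\le\tfrac12\rho_0|E|\qquad\text{for all sufficiently small }|E| .
\end{equation}

2. \emph{A self-similar curve.} Fix an integer $b\ge3$ and divide $[0,1]^2$ into $b^2$ equal square cells. Walk from $(0,0)$ to $(1,1)$ along the main diagonal, with two modifications. Cross the first and the last cell three times each (forwards, backwards, forwards). At each interior vertex $(i,i)/b$, go to $(i+1,i-1)/b$ and back, and then to $(i-1,i+1)/b$ and back.

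The walk consists of $N=5b$ cell diagonals, five in each row and five in each column. Let $5S_{ij}$ be the number of crossings of the cell $(i,j)$. The matrix $S$ is symmetric, stochastic, irreducible and aperiodic.

Let $\Psi_\ell$ be the map $(x,y)\mapsto z_\ell+(\pm x,\pm y)/b$ which sends $(0,0)$ and $(1,1)$ to the initial and final points of the $\ell$th segment. By the contraction principle there is a unique continuous curve from $(0,0)$ to $(1,1)$ in the square with
\[
\Gamma\big((\ell-1+t)/N\big)=\Psi_\ell(\Gamma(t)),\qquad 0\le t\le1,\ 1\le\ell\le N .
\]
It maps each $N$-adic interval of length $N^{-n}$ into a square of side $b^{-n}$. Hence it is H\"older with exponent $\log b/\log5b$, which exceeds $\alpha$ for large $b$.

We have $\mu=N^{-1}\sum_\ell(\Psi_\ell)_*\mu$. Lebesgue measure solves the corresponding equation for each marginal. By uniqueness of self-similar measures \cite{Hu}, both marginals are Lebesgue measure.

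3. \emph{Hypercontraction.} We follow the method of \cite{AG}. Take norms and variances with respect to the uniform probability on $b$ points. There is $c>0$ with $\|Sw\|_2^2\le\|w\|_2^2-c\operatorname{Var}w$. On the simplex $\{w\ge0,\ \|w\|_1=1\}$, the ratio
\[
(\|w\|_2^2-\|w\|_r^2)/\operatorname{Var}w,\qquad w\not\equiv1,
\]
tends to zero uniformly as $r\uparrow2$. Indeed, the numerator vanishes to second order at $w\equiv1$, and near that point its Hessian tends uniformly to zero. Away from that point, uniform continuity applies. So there is $r\in(1,2)$ with $\|Sw\|_2\le\|w\|_r$ for all $w\ge0$.

We claim that
\begin{equation}\label{hyp}
\mu(E\times F)\le|E|^{1/2}|F|^{1/r}.
\end{equation}
For unions of $b$-adic intervals of generation $n$ we use induction, the case $n=0$ being trivial. Let $e_i$ and $w_i$ be the relative measures of $E$ and $F$ in $[i/b,(i+1)/b]$. Self-similarity and the induction hypothesis give
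\[
\mu(E\times F)\le\frac1b\sum_{i,j}S_{ij}e_i^{1/2}w_j^{1/r}\le\|e^{1/2}\|_2\|w^{1/r}\|_r=|E|^{1/2}|F|^{1/r}.
\]
Since the marginals are Lebesgue measure, (\ref{hyp}) extends to Borel sets by approximation. As $1/2+1/r>1$, condition (\ref{goal}) holds for every $\rho_0>0$. This proves (a).

4. \emph{Projective maps.} Identify the real projective line with $\mathbb T=\R/2\mathbb Z$, proportionally to angle. For $\psi\in SL_2(\R)$ let $U_\psi h=\sqrt{(\psi^{-1})'}\,h\circ\psi^{-1}$, a unitary operator on $L^2(\mathbb T)$. We use the following case of \cite[Corollary C]{BIS}. \emph{Every neighbourhood of the identity in $SL_2(\R)$ contains a finite list of elements such that the average $\Phi$ of their operators $U_\psi$ has norm at most $1/2$ on the orthogonal complement of a finite-dimensional subspace of $L^2(\mathbb T)$.}

Fix $n$ with $3\cdot2^{-n}<\rho_0/2$. Let $\psi_1,\dots,\psi_N$ be all products of $n$ elements of the list, counted with multiplicity. We take the neighbourhood so small that $1/2\le\psi_j'\le2$ and $\Delta(\psi_j(0))\le1/2$.

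The operator $\Phi^n$ is the sum of an operator of norm at most $2^{-n}$ and an operator of finite rank. For each fixed $h\in L^2$ we have $\int_Fh=o(|F|^{1/2})$ as $|F|\to0$. Therefore
\begin{equation}\label{exp}
\frac1N\sum_j|F\cap\psi_j^{-1}F|\le\sqrt2\int_F\Phi^n1_F\le\sqrt2\,2^{-n}|F|+o(|F|).
\end{equation}

Let $\Gamma$ run successively through the $N$ loops
\[
t\mapsto\big(\Delta(t),\Delta(\psi_j(t))\big),\qquad0\le t\le2,
\]
uniformly in $t$, spending time $(1-2^{-n})/N$ on each. Each loop is entered from $(1,1)$, and left towards $(1,1)$, along a straight segment traversed at constant speed. These segments share the remaining time $2^{-n}$.

The curve is Lipschitz and piecewise analytic. On every loop and every segment, the normalized marginals have density at most $2$. On the segments the first marginal is uniform. Applying (\ref{exp}) to $F=\Delta^{-1}E\subset\mathbb T$, for which $|F|=2|E|$, we obtain
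\[
\mu(E\times E)\le(\sqrt2+1)2^{-n}|E|+o(|E|),\qquad E\subset[0,1].
\]
This gives (\ref{goal}) and proves (b). \hfill$\square$

\subsection{When switching does not help}

Call $m$ \emph{nonsingular} if preimages of null sets are null. Call a family of trends \emph{piecewise affine} if there are finitely many affine functions such that, at each point, each trend agrees with one of them. This class contains the Markov-switching linear and threshold autoregressions.

To construct bad coefficients it is convenient to give them a memory first. A \emph{controller} consists of a countable set of memory states $\omega$, functions $\sigma_k^\omega,A_k^\omega:\R\to(0,\eta]$, and an update rule
\[
\omega_t=U(\omega_{t-1},Q_t,X_{t-1},X_t).
\]
At time $t$, equation (\ref{model}) is applied with the coefficients indexed by $\omega_{t-1}$. The next lemma removes the memory. It is close in spirit to the construction of stationary gambling strategies by Ornstein (1969) \cite{Or}.

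\begin{lem}\label{trap}
Suppose that almost every $x$ belongs to only finitely many of the sets $E_1,E_2,\dots$. Suppose also that, for some controller and some initial distribution, with positive probability $X_t\in E_t$ for all large $t$. Then there are $\sigma_k,A_k:\R\to(0,\eta]$ for which $\{Z_t\}$ is transient.
\end{lem}

Proof. Each $X_t$, $t\ge1$, has a density, so we may delete the exceptional null set from all the $E_t$. Let $n(x)$ be the last $t$ with $x\in E_t$, or $0$ if there is none. Put $\beta(x)=2^{-1-n(x)}$ and
\begin{gather*}
h_\omega(k,x)=E\Big(\prod_{t\ge0}(1-\beta(X_t))\,\Big|\,\omega_0=\omega,\ Q_1=k,\ X_0=x\Big),\\
h=\sup_\omega h_\omega .
\end{gather*}
Then $h$ is Borel and $0\le h\le1$. The product is positive if $X_t\in E_t$ for all large $t$, so $h\not\equiv0$. Let $\widehat P_\omega$ be the kernel of $(Q_{t+1},X_t)$ under the coefficients indexed by $\omega$. The Markov property gives $h_\omega\le(1-\beta)\widehat P_\omega h$.

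At each $(k,x)$, select the first $\omega$ with $h_\omega\ge(1-\beta/2)h$, and set $\sigma_k(x)=\sigma^\omega_k(x)$ and $A_k(x)=A^\omega_k(x)$. The resulting kernel $\widehat P$ satisfies
\[
\widehat Ph\ge\frac{1-\beta/2}{1-\beta}\,h\ge h+\frac{\beta h}2 .
\]
Hence $\sum_t\widehat P^t(\beta h)\le2$. Also $\{h>0\}$ has positive measure, because $\widehat Ph\not\equiv0$ and $\widehat P$ has densities.

Thus $H(i,x)=\beta(x)\sum_ka_{ik}h(k,x)$ is positive on a set of positive measure, and $\sum_tP^tH\le2$. The irreducible chain $\{Z_t\}$ is therefore not recurrent. By \cite[Theorem 8.0.1 and Proposition 10.1.1]{MT}, it is transient and has no stationary law. \hfill$\square$

\begin{tw}\label{frag}
\begin{enumerate}
\item[(a)] A skeleton with $K=1$ and a nonsingular trend is fragile for every $(f,g)$.
\item[(b)] A skeleton with piecewise affine trends is fragile for every $(f,g)$.
\item[(c)] For every skeleton with Lipschitz trends there is $f$, a mixture of two normal densities, such that the skeleton is fragile for $(f,g)$, whatever $g$ is.
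\end{enumerate}
\end{tw}

Proof. Fix $\eta>0$. Write $\xi_t=\epsilon_t+\iota_t^2$, and let $\langle x\rangle$ denote the distance from $x$ to $\mathbb Z$. We verify the hypothesis of Lemma \ref{trap} in each case.

1. \emph{The scheme for (a) and (b).} Let $t_n=n(n+1)/2$, and let $B_n=\{t_{n-1}+1,\dots,t_n\}$, a block of $n$ times. The controller takes $\sigma=A$, and we call this common value the amplitude.

In block $B_n$ it uses an amplitude $s_n$ until the first time $\tau_n\in B_n$ at which a test of frequency $q_n$ is passed. It uses $s_{n+1}$ for the rest of the block. If the test is never passed, we put $\tau_n=\infty$. The parameters are chosen in the order $s_1,q_1,s_2,q_2,\dots$.

Test $n$ will remain satisfied until time $t_{2n}$. So at a time $t\in B_n$, the $\lfloor n/2\rfloor$ tests with $n/2\le l<n$ hold simultaneously, and they confine $X_t$ to a set $E_t$. In both cases we shall obtain
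\begin{equation}\label{size}
|E_t\cap[-n,n]|\le c\,n^{d}\,2^{-n/2},\qquad t\in B_n,
\end{equation}
with constants $c,d$. By the Borel--Cantelli lemma, almost every $x$ then lies in only finitely many $E_t$.

2. \emph{Proof of (a).} Let $X_0$ be uniform on $[0,1]$. Write $m^j$ for the $j$th iterate of $m$, and put
\[
D_{n,t}=\{x:\langle q_nm^{t_{2n}-t}(x)\rangle\le1/8\},\qquad t_{n-1}<t\le t_{2n}.
\]
Test $n$ at time $t$ is the condition $X_t\in D_{n,t}$. Observe that $x\in D_{n,t-1}$ if and only if $m(x)\in D_{n,t}$. The amplitudes will be functions of $y=m(X_{t-1})$, and the memory records the time and whether the current test has been passed.

If $y$ is a Lebesgue density point of a set $D$, then $\Pr(y+s\xi\notin D)\to0$ as $s\to0$. This follows by approximating the density of $\xi$ in $L^1$ by bounded functions of compact support. Hence we can choose a Borel function $s_n:\R\to\{\eta/j:j\ge1\}$ such that
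\begin{equation}\label{keep}
\Pr\big(y+s_n(y)\xi\notin D_{l,t}\big)\le2^{-n}\qquad\text{for almost every }y\in D_{l,t},
\end{equation}
for each of the finitely many sets $D_{l,t}$ with $l<n$.

The law of $X_{t_{n-1}}$ is now determined. Let $(X'_t)_{t\in B_n}$ be the continuation which uses $s_n$ throughout the block. It does not depend on $q_n$, and it agrees with $X_t$ up to time $\tau_n$. It has a joint density. By nonsingularity, so has $(m^{t_{2n}-t}(X'_t))_{t\in B_n}$. The Riemann--Lebesgue lemma shows that, as $q_n\to\infty$,
\[
\Pr(\tau_n=\infty)\to(3/4)^n,\qquad|F\cap D_{n,t}|\to|F|/4
\]
for every bounded set $F$. Choose $q_n$ so that $\Pr(\tau_n=\infty)\le(4/5)^n$ and $|F\cap D_{n,t}|\le|F|/2$ for all $t_{n-1}<t\le t_{2n}$. Here $F$ ranges over the finitely many intersections of an interval $[-j,j]$, $j\in\{1,\dots,2n\}$, with some (possibly none) of the earlier sets $D_{l,t'}$.

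For $t\in B_n$ put $E_t=\bigcap_{n/2\le l<n}D_{l,t}$. Each intersection halves the measure within $[-n,n]$, which gives (\ref{size}).

The variable $m(X_{t-1})$ has a density, so the exceptional sets in (\ref{keep}) play no role. The probability that some test $l$, already passed, is lost during $B_n$ at a time $t\le t_{2l}$ is therefore at most $n^22^{-n}$. By the Borel--Cantelli lemma, almost surely all but finitely many tests are passed and then kept. Hence $X_t\in E_t$ for all large $t$.

3. \emph{Proof of (b).} Let the affine functions be $\phi_jx+\nu_j$, $1\le j\le J$. Let $j_t$ be the least index of one which agrees with $m_{Q_t}$ at $X_{t-1}$. Let $\Pi_t$ be the product of the nonzero numbers among $\phi_{j_1},\dots,\phi_{j_t}$.

The product $\Pi_t$ belongs to the set $\mathcal P_t$ of products of at most $t$ nonzero slopes. This set has at most $(t+1)^J$ elements, and it is this polynomial growth which defeats the switching. We add $\Pi_t$ to the memory. If the amplitude at time $t$ is $s$, then $Y_t=X_t/\Pi_t$ satisfies
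\begin{equation}\label{Y}
Y_t=1_{\{\phi_{j_t}\ne0\}}Y_{t-1}+\frac{\nu_{j_t}}{\Pi_t}+\frac{s\xi_t}{\Pi_t}.
\end{equation}

Let $\Lambda_n$ be the largest of the numbers $|\Pi|^{\pm1}$, $\Pi\in\mathcal P_{t_{2n}}$. The amplitudes are now constants, with $s_1=\eta$, and we put $q_0=1$. Given $s_n$, choose an integer $q_n\ge\max(8q_{n-1},\Lambda_n)$ such that, for all $j$, all $y\in\R$ and all $\Pi\in\mathcal P_{t_{2n}}$,
\[
\Big\langle\frac{q_n\nu_j}{\Pi}\Big\rangle\le\frac1{32t_{2n}},\qquad
\Pr\Big(\Big\langle q_ny+\frac{q_ns_n\xi}{\Pi}\Big\rangle\le\frac1{16}\Big)\ge\frac1{10}.
\]
The first condition holds for arbitrarily large $q_n$, by Dirichlet's simultaneous approximation theorem. The second holds for all large $q_n$, because $\lambda\xi$ modulo one converges in law to the uniform distribution as $|\lambda|\to\infty$. Next choose $0<s_{n+1}\le s_n$ with $q_n\Lambda_ns_{n+1}t_{2n}^3\le1/32$.

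Test $n$ is passed when $\langle q_nY_t\rangle\le1/16$. Thus $\Pr(\tau_n=\infty)\le(9/10)^n$. Almost surely $|\xi_t|\le t^2$ for all large $t$. For large $n$, by (\ref{Y}), each step between $\tau_n$ and $t_{2n}$ then increases $\langle q_nY_t\rangle$ by at most $1/(16t_{2n})$. So $\langle q_nY_t\rangle\le1/8$ throughout this period. Consequently, almost surely, for all large $n$ and $t\in B_n$,
\[
X_t\in E_t:=\bigcup_{\Pi\in\mathcal P_t}\ \bigcap_{n/2\le l<n}\{x:\langle q_lx/\Pi\rangle\le1/8\}.
\]

Fix $\Pi$. The $l$th set in this intersection has period $T_l=|\Pi|/q_l\le1$, and its components have length $T_l/4\ge2T_{l+1}$. An interval of length $\ell\ge2T_l$ meets at most $\ell/T_l+2$ of these components, and their total length is at most $\ell/2$. Starting from $[-n,n]$ and iterating, we obtain
\[
|E_t\cap[-n,n]|\le(t_n+1)^J\,2n\,2^{-\lfloor n/2\rfloor}.
\]
This is (\ref{size}).

4. \emph{Proof of (c).} Let $L\ge1$ be a common Lipschitz constant, and take $r\in(0,1)$ with $(4KL)^r<2$. If $\epsilon$ is a symmetric random sign, then $E|1+\epsilon|^r=2^{r-1}$, and so
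\[
\lambda:=L^rE|1+\epsilon|^r<(2K)^{-r}.
\]
This inequality persists when $\epsilon$ is an equal mixture of $N(\pm\sqrt{1-v},v)$ with small $v>0$. Let $f$ be the density of this mixture.

Put $X_0=x_0=0$ and $x_t=m_{Q_t}(x_{t-1})$, and store the past regimes in the memory. Write
\[
e_t=m_{Q_t}(X_{t-1})-x_t,\qquad d_t=X_t-x_t,\qquad b_t=b\lambda^{t/r},
\]
where $0<b\le\eta/2$. At time $t$ use $A=b_t$ and $\sigma=\min(\eta,|e_t|+b_t)$.

Consider first the process in which the cap $\eta$ is omitted. For it, $d_t=e_t+|e_t|\epsilon_t+b_t\xi_t$ and $|e_t|\le L|d_{t-1}|$. Since $f$ is symmetric and $E|\xi|^r\le2$,
\[
E|d_t|^r\le\lambda E|d_{t-1}|^r+2b^r\lambda^t,\qquad\text{so}\qquad E|d_t|^r\le2tb^r\lambda^t .
\]
With $\delta=\min(1,\eta/(2L))$, Markov's inequality gives
\[
\Pr\big(|d_t|>\delta(2K)^{-t}\text{ for some }t\big)\le2(b/\delta)^r\sum_{t\ge1}t\big(\lambda(2K)^r\big)^t ,
\]
which is less than one for small $b$. On the complementary event the cap is never active, so the two processes coincide. On that event $X_t$ lies in the $(2K)^{-t}$-neighbourhood $E_t$ of the at most $K^t$ possible values of $x_t$. Since $|E_t|\le2^{1-t}$, Lemma \ref{trap} applies. \hfill$\square$

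\medskip
Theorems \ref{ex}(a) and \ref{frag}(c) together identify the critical regularity.

\begin{cor}
Let $0<\alpha\le1$. A skeleton with $\alpha$-H\"older trends which is robust for all innovation laws satisfying Assumption \ref{a2} exists if and only if $\alpha<1$.
\end{cor}

\section{Summary and remarks}

Hidden switching between two regimes can replace the lower bound on volatility entirely. When it does so through Theorem \ref{crit}, the stationary densities are also uniformly integrable over all admissible volatility and skewness functions. For linear and threshold regimes some non-degeneracy assumption is indispensable, whatever the number of regimes. This applies even to $m_1(x)=x/2$ and $m_2(x)=(x+1)/2$ with fair independent switching, although the noiseless model has a uniform stationary law. If every $\sigma_k$ is bounded away from zero on compact sets, the conclusion of \cite{RS} is valid for all skeletons, by steps 3 and 4 of the proof of Theorem \ref{crit} with $W=0$.

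Conditions (\ref{h1}) and (\ref{h2}) are sufficient, and we do not claim that they are necessary. We have not classified every skeleton. In particular, we leave open whether infinitely differentiable trends can be robust for Gaussian innovations.

\end{document}
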